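# The optimal accuracy exponent for interior singular triplets computed from inexact solves with shifts outside a sector

Claude

*Autonomous unpublished manuscript*

## Abstract

The complex moment-based SVD method of Imakura and Sakurai solves systems with $zI-A^{\rm T}A$ at shifts that approach the positive real axis as the quadrature is refined. We determine the cost of keeping all shifts in $|\arg z|\ge\theta$. For $\theta=\pi$, every system is real and definite. Suppose that solves have relative residual at most $\delta$, that they are made in $\ell$ parallel rounds, and that all other operations are exact. Under the usual rank condition on the input matrix, new quadrature points and weights give subspaces containing the singular vectors of $\sigma\in(a,b)$ up to an error $O(\delta^{\ell\omega})$, where

$$
\cos\frac{\pi\omega}{2}=\frac{\sigma^{\pi/\theta}+(ab/\sigma)^{\pi/\theta}}{a^{\pi/\theta}+b^{\pi/\theta}} .
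$$

We prove that this exponent is optimal in the worst case when the matrix is large compared with the number of solves and products. The lower bound covers every nonlinear transformation, every quadrature rule and every adaptive randomized algorithm in this model.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular triplets $(\sigma_i,u_i,v_i)$, and let $0<a<b$. We are interested in the triplets with $\sigma_i\in(a,b)$. This interval contains the wanted singular values together with those neighbours for which the search subspace has room.

Imakura and Sakurai [1] compute such triplets by contour integration, following the eigensolver of [2]. They observe that the transformation $z=\exp(t)$ greatly improves the accuracy when the singular values are spread over a logarithmic scale. Their error analysis assumes exact solves. Their contour crosses the positive axis, so the systems are complex and can be nearly singular.

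The transformation suggests a way to avoid such systems. In the $t$-plane, the contour can be widened up to the lines $\operatorname{Im}t=\pm\pi$, where all shifts are negative. More generally, for $0<\theta\le\pi$, we can ask that all shifts lie in

$$
Z_\theta=\{z\ne0:\ \theta\le|\arg z|\le\pi\}.
$$

Such shifts satisfy

$$
\sin(\theta/2)\,(|z|+\lambda)\le|z-\lambda|\le|z|+\lambda\qquad(\lambda\ge0).\tag{1}
$$

Thus $zI-A^{\rm T}A$, preconditioned by $|z|I+A^{\rm T}A$, has condition number at most $1/\sin(\theta/2)$ for every $A$.

We show that this restriction costs a definite fraction of the digits delivered by the solver. The fraction that can be retained is

$$
\omega_\theta(\sigma)=\frac2\pi\arccos\frac{\cosh\nu s}{\cosh\nu\rho},
\qquad
\nu=\frac{\pi}{2\theta},\quad \rho=\log\frac ba,\quad s=\log\frac{\sigma^2}{ab}.\tag{2}
$$

Theorem 1 attains the exponent $\ell\omega_\theta(\sigma)$ with $\ell$ rounds of solves, under a rank condition and with all other operations exact. Theorem 2, the main result, shows that no algorithm accessing $A$ through such solves and exact products has a better worst-case exponent on sufficiently large matrices.

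The closest earlier work concerns the design of rational filters. Güttel, Polizzi, Tang and Viaud [3] obtain optimal approximations of the indicator function for a given degree, with unrestricted poles. Poles are moved away from the spectrum in [4, 5], and Wang, Meerbergen, Vandebril, An and Mo [6] place them on two rays and optimize the weights numerically. Spectral projection by sequential definite solves with a single shift is studied in [7, 8]. To our knowledge, these works give neither the attainable accuracy as a function of angle and tolerance nor a lower bound for all algorithms.

Our proofs use several known ideas. The number (2) is a harmonic measure, and such exponents are familiar from numerical analytic continuation [9, 10]. The reduction of adaptive matrix-vector algorithms to block Krylov methods is due to Chewi et al. [11]; see also [12]. We need a rational version that counts rounds, and prove it by uncovering a random orthogonal matrix gradually, as in [13]. The construction of rational functions from discretized potentials goes back to Walsh and Gonchar [14, 15].

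Section 2 recalls the method of [1] and defines the model. Section 3 gives the new method and its error bound, and Section 4 proves the lower bound. Section 5 evaluates the exponent for the model problems of [1], and Section 6 concludes.

We write $H=A^{\rm T}A$, $\mathcal R(X)$ for the range of $X$, and $\|\cdot\|$ for the 2-norm. Scaling $A$ changes neither $Z_\theta$ nor (2), so we assume $ab=1$ until Section 5. Then $\sigma\in(a,b)$ means $|\log\sigma^2|<\rho$.

## 2 Complex moment-based method and inexact solves

Given $V_{\rm in}\in\mathbb R^{n\times L}$, a transformation $g$, points $t_j$ and weights $\psi_j$, the method of [1] forms

$$
\widehat S=[\widehat S_0,\dots,\widehat S_{M-1}],\qquad
\widehat S_k=\sum_j\psi_jt_j^k\,(g(t_j)I-H)^{-1}V_{\rm in},
$$

possibly after applying the zeroth filter $\ell-1$ times to $V_{\rm in}$. It then projects $A$ onto $\mathcal R(A\widehat S)$ and $\mathcal R(\widehat S)$. As in [1, Theorem 3], we measure accuracy by the distances of the singular vectors from these subspaces.

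A **$\delta$-solver**, $0<\delta<1$, takes $z\in Z_\theta$ and $y\in\mathbb C^n$ and returns some $x$ with

$$
\|y-(zI-H)x\|\le\delta\|y\|.
$$

An **$(\ell,Q)$-algorithm** accesses $A$ only through at most $Q$ calls. Each call is a $\delta$-solve or an exact product of $A$ or $A^{\rm T}$ with a real vector. The solves form at most $\ell$ rounds, and all inputs of a round are chosen before any of its answers is seen. Products may be made one after another, before, between and after the rounds. The algorithm may be randomized, and its other computations are exact and free. It returns a subspace $\mathcal S\subset\mathbb R^n$ of dimension at most $Q$.

For every $g$ and every quadrature rule with $g(t_j)\in Z_\theta$, the method of [1] is an algorithm of this kind.

## 3 Complex moment-based method with shifts outside a sector

In this section, $C$ denotes constants that depend only on $\theta$, $\rho$ and $M$. We put $D=\ell\log(1/\delta)$ and assume $D\ge2$.

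### 3.1 Derivation of the method

We keep $g(t)=e^t$ and integrate along $\operatorname{Im}t=\pm\theta$. These lines enclose the logarithms of all positive eigenvalues of $H$, so the filtering must come from the weights. Define

$$
F(t)=\cosh\!\Big(\frac{2D}{\pi}\arccos\frac{\cosh\nu t}{\cosh\nu\rho}\Big)
\exp\!\Big(-\frac{\cosh(\nu t/2)}{\cosh(\nu\rho/2)}\Big),
\qquad
w(x)=\exp\!\Big(-\frac{\cosh(\nu x/2)}{3\cosh(\nu\rho/2)}\Big).
$$

**Lemma 1.** *The function $F$ is analytic for $|\operatorname{Im}t|<2\theta$ and real on the real axis. With $x=\operatorname{Re}t$,*

$$
|F(t)|\le
\begin{cases}
e^{2D}w(x), & |\operatorname{Im}t|\le3\theta/2,\\
e^{D}w(x), & |\operatorname{Im}t|\le\theta,\\
w(x), & t\in\mathbb R,\ |t|\ge\rho .
\end{cases}
$$

*Moreover, $F(\log\sigma^2)\ge e^{D\omega_\theta(\sigma)}/(2e)$ for $\sigma\in(a,b)$.*

*Proof.* The two boundary values of $\arccos y$ on $(1,\infty)$ differ only in sign. Hence $\cosh(\frac{2D}{\pi}\arccos y)$ is analytic off $(-\infty,-1]$. For $|\operatorname{Im}t|<2\theta$, the value $y=\cosh\nu t/\cosh\nu\rho$ avoids that ray.

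The real part of $\arccos y$ lies in $[0,\pi]$. It is at most $\pi/2$ when $\operatorname{Re}y\ge0$, which holds for $|\operatorname{Im}t|\le\theta$. It vanishes when $y\ge1$. For $|\operatorname{Im}t|\le3\theta/2$, we also have

$$
\operatorname{Re}\cosh(\nu t/2)\ge\cos(3\pi/8)\cosh(\nu x/2)\ge\tfrac13\cosh(\nu x/2).
$$

These facts give the upper bounds. At $t=\log\sigma^2$, the first factor of $F$ equals $\cosh(D\omega_\theta(\sigma))$ and the second is at least $1/e$. ∎

For $\lambda=e^s>0$, the only pole of $e^t/(e^t-\lambda)$ in $|\operatorname{Im}t|\le\theta$ is $t=s$. The residue theorem and conjugate symmetry give

$$
s^kF(s)=2\operatorname{Re}\,\frac1{2\pi{\rm i}}\int_{\mathbb R-{\rm i}\theta}t^kF(t)\frac{e^t}{e^t-\lambda}\,{\rm d}t.\tag{3}
$$

For $\lambda=0$ there is no pole, and (3) holds with left side zero. Define $T>0$ by $w(T)=e^{-2D}$, and use the trapezoidal rule

$$
h=\frac{\pi\theta}{2D},\qquad t_j=jh-{\rm i}\theta,\qquad
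\psi_j=\frac{h}{2\pi{\rm i}}F(t_j)e^{t_j},\qquad |jh|\le T.\tag{4}
$$

It has $N\le CD\log D$ points, and $e^{t_j}\in Z_\theta$. We spend the $\ell$ rounds on iterative refinement.

> **Algorithm 1.** Block SS–SVD method with shifts in $Z_\theta$
>
> **Input:** $V_{\rm in}\in\mathbb R^{n\times L}$, $M$, $\ell$, a $\delta$-solver, and $(t_j,\psi_j)$ from (4).
>
> **Output:** Subspaces for the two-sided projection.
>
> 1. Set $X_j=O$ for all $j$.
> 2. Repeat $\ell$ times: for all $j$ in parallel, apply the solver with shift $e^{t_j}$ to the columns of $V_{\rm in}-(e^{t_j}I-H)X_j$, and add the result to $X_j$.
> 3. Form $\widehat S_k=2\operatorname{Re}\sum_j\psi_jt_j^kX_j$ for $0\le k<M$.
> 4. Return $\mathcal R(\widehat S)$ and $\mathcal R(A\widehat S)$.

### 3.2 Error analysis

Number the singular values in $(a,b)$ as $\sigma_1,\dots,\sigma_d$, and put $s_i=\log\sigma_i^2$. Let $K\in\mathbb R^{d\times LM}$ have $i$th row

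$$
[\,v_i^{\rm T}V_{\rm in},\ s_iv_i^{\rm T}V_{\rm in},\ \dots,\ s_i^{M-1}v_i^{\rm T}V_{\rm in}\,].
$$

**Theorem 1.** *Assume $\operatorname{rank}K=d$ and $D\ge2$, and put $\beta_i=\|V_{\rm in}\|_F\|K^{+}e_i\|$. For every $\delta$-solver and every $i\le d$, Algorithm 1 gives*

$$
\operatorname{dist}(v_i,\mathcal R(\widehat S))+\operatorname{dist}(u_i,\mathcal R(A\widehat S))
\le C\beta_i\,\delta^{\ell\omega_\theta(\sigma_i)},
$$

*where $C$ depends only on $\theta$, $b/a$ and $M$.*

*Proof.* For $\theta/2\le|\operatorname{Im}t|\le3\theta/2$ we have $e^t\in Z_{\theta/2}$. Thus (1) gives

$$
(1+\sqrt\lambda)\Big|\frac{e^t}{e^t-\lambda}\Big|\le\frac{1+e^{x/2}}{\sin(\theta/4)}
\qquad(\lambda\ge0,\ x=\operatorname{Re}t).\tag{5}
$$

The double exponential decay of $w$ gives

$$
(1+|x|)^{M}(1+e^{x/2})\,w(x)^{1/2}\le Ce^{-|x|}.\tag{6}
$$

We use [16, Theorem 5.1]. Suppose a function is analytic in a strip of half-width $\alpha$, tends to zero uniformly at its ends, and has $L^1$ norm at most $B$ on each horizontal line. Then the trapezoidal rule on the centre line has error at most $2B/(e^{2\pi\alpha/h}-1)$.

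Apply this to the integrand of (3), multiplied by $1+\sqrt\lambda$. By Lemma 1, (5) and (6), we can take $\alpha=\theta/2$ and $B=Ce^{2D}$. Since $2\pi\alpha/h=2D$, the error is at most $C$. For $|x|>T$ we have $e^Dw(x)\le w(x)^{1/2}$, so the terms omitted in (4) also contribute at most $C$. Therefore

$$
(1+\sqrt\lambda)\Big|\,2\operatorname{Re}\sum_j\frac{\psi_jt_j^k}{e^{t_j}-\lambda}-s^kF(s)\Big|\le C
\qquad(\lambda\ge0,\ k<M).\tag{7}
$$

For $|s|\ge\rho$, Lemma 1 also gives $(1+\sqrt\lambda)|s^kF(s)|\le C$.

After Step 2, $X_j=(e^{t_j}I-H)^{-1}(V_{\rm in}-R_j)$ with $\|R_j\|_F\le e^{-D}\|V_{\rm in}\|_F$. By Lemma 1, (5) and (6),

$$
\Big\|(I+H^{1/2})\sum_j\psi_jt_j^k(e^{t_j}I-H)^{-1}R_j\Big\|_F\le C\|V_{\rm in}\|_F .
$$

Together with (7), this yields

$$
\widehat S=\sum_{i=1}^dF(s_i)\,v_ie_i^{\rm T}K+\Delta,
\qquad
\|\Delta\|+\|A\Delta\|\le C\|V_{\rm in}\|_F .
$$

The vector $x=\widehat SK^+e_i/F(s_i)$ therefore satisfies

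$$
\|x-v_i\|+\|Ax-\sigma_iu_i\|\le C\beta_i/F(s_i).
$$

The theorem follows from Lemma 1 and $\sigma_i>e^{-\rho/2}$. ∎

The bound does not involve $\|A\|$ or the singular values outside $(a,b)$, even for the left vectors.

## 4 Lower bound for all algorithms

### 4.1 The main result

**Theorem 2.** *Let $0<\theta\le\pi$, $a<\sigma<b$, $\eta>0$ and $\omega=\omega_\theta(\sigma)$. There are $c,C>0$, depending only on $\theta$, $\eta$, $\sigma/a$ and $b/a$, with the following property. Let*

$$
0<\delta<1,\qquad 1\le\ell\le Q,\qquad n\ge C\,(Q\log(3/\delta))^3 .
$$

*Then there are a positive diagonal $n\times n$ matrix $\Sigma$, whose only entry in $(a,b)$ is $\Sigma_{11}=\sigma$, and a $\delta$-solver for each $A=U\Sigma V^{\rm T}$ with $U,V$ orthogonal, such that the following holds. If $U$ and $V$ are independent and Haar distributed, the output $\mathcal S$ of every $(\ell,Q)$-algorithm satisfies*

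$$
\tan\angle(Ve_1,\mathcal S)\ge\frac1{100}\sqrt{\frac nQ}\,\big(c\,\delta^{\omega+\eta}\big)^{\ell}\tag{8}
$$

*with probability at least $9/10$. For $\theta=\pi$, the statement holds with $\eta=0$ and*

$$
c=9^{-\omega}\,\frac{1-\sin(\pi\omega/2)}{1+\sin(\pi\omega/2)} .
$$

The algorithm is allowed to know $\Sigma$. We prove the theorem in Sections 4.2–4.4, after recording the sense in which it matches Theorem 1.

Consider all $n\times n$ matrices whose only singular value in $(a,b)$ is the simple value $\sigma$, with right singular vector $v$. Let $\varepsilon_*$ be the infimum of those $\varepsilon$ for which some $(\ell,Q)$-algorithm achieves $\operatorname{dist}(v,\mathcal S)\le\varepsilon$ with probability at least $1/2$, for every such matrix and every $\delta$-solver.

**Corollary 1.** *Fix $\theta,a,b,\sigma$ and $\ell$. Let $\delta\to0$ with $Q\ge\log^2(1/\delta)$ and $Q^5\le n\le\delta^{-o(1)}$. Then*

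$$
\varepsilon_*=\delta^{\ell\omega_\theta(\sigma)+o(1)} .
$$

*Proof.* Run Algorithm 1 with $L=M=1$ and a Gaussian input vector. It makes $O(D\log D)$ calls, which is at most $Q$ for small $\delta$. With probability at least $1/2$ we have $\beta_1=O(\sqrt n)=\delta^{-o(1)}$. This gives the upper bound.

For each $\eta>0$, Theorem 2 applies when $\delta$ is small. By averaging, every algorithm satisfies (8) with probability at least $9/10$ on some fixed matrix. Use $\sin\alpha\ge\min(1,\tan\alpha)/\sqrt2$ and let $\eta\to0$. ∎

### 4.2 Reduction to a Green potential

We construct a solver that answers all shifts in $Z_\theta$ by rational functions of $H$ with one fixed set of poles. Additional quadrature points then give the algorithm no additional poles.

Put

$$
Y(\lambda)=\frac{(\lambda+1)^2}{(a+b)^2\lambda},
\qquad\text{so that}\qquad
Y(e^t)=\frac{\cosh^2(t/2)}{\cosh^2(\rho/2)} .
$$

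Let $\lambda_0=\sigma^2$ and $Y_0=Y(\lambda_0)\in(0,1)$. For $W>\rho$, let $Y_W=Y(e^W)$ and

$$
E=\{e^t:t\in\mathbb R,\ \rho\le|t|\le W\}=Y^{-1}([1,Y_W]).
$$

The map $\zeta=\sqrt{(1-Y)/(Y_W-Y)}$ takes the complement of $[1,Y_W]$ in the Riemann sphere conformally onto the right half-plane. The Green function of this complement, evaluated at $Y(\lambda)$ and $Y(p)$, is

$$
G(\lambda,p)=\log\left|\frac{\zeta(\lambda)+\overline{\zeta(p)}}{\zeta(\lambda)-\zeta(p)}\right| .\tag{9}
$$

It is symmetric and decreases as $W$ increases. As a function of $\lambda$, it vanishes on $E$ and is positive and harmonic elsewhere, apart from logarithmic poles at $p$ and $1/p$. Since $\zeta(\infty)=1$ and $\zeta(\lambda_0)\le Y_W^{-1/2}$,

$$
G(\lambda_0,\infty)\le Ce^{-W/2}\qquad(W\ge\rho+1).\tag{10}
$$

Finally, let

$$
\kappa=\inf_{z\in Z_\theta}|1-Y_0/Y(z)|\in(0,1],
\qquad
\Lambda=\log\frac{3}{\kappa\delta}.
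$$

The infimum is positive because the only zeros of $1-Y_0/Y$ are $\lambda_0^{\pm1}$, which lie outside the closure of $Z_\theta$ in the sphere.

**Proposition 1.** *Let $p_1,\dots,p_J\in\mathbb C\setminus(E\cup\{0,\lambda_0^{\pm1}\})$ be a list, with repetitions allowed, that is invariant under conjugation. Suppose that $\Psi=\sum_jG(\cdot,p_j)$ satisfies*

$$
\Psi(z)\ge\Lambda\quad\text{for all }z\in Z_\theta\text{ with }|Y(z)|\le Y_W/\delta.\tag{11}
$$

*Put $d_0=2\ell(J+1)+2Q+2$ and*

$$
\log\Gamma=\ell\,\big[\Psi(\lambda_0)+G(\lambda_0,-1)\big]+(Q+1)\,G(\lambda_0,\infty).\tag{12}
$$

*If $n\ge C_0d_0(Q+\log d_0)$, where $C_0$ is a suitable absolute constant, then the conclusion of Theorem 2 holds with right side $\sqrt{n/Q}/(31\Gamma)$ in (8).*

*Proof.* The first entry of $\Sigma^2$ is $\lambda_0$. The others lie in $E$ and are chosen in Step 3.

*Step 1: the solver.* Let $\mathcal F_{k,j}$ be the space of rational functions $\varphi$ with real coefficients for which

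$$
|\varphi|\exp\big(-k[\Psi+G(\cdot,-1)]-jG(\cdot,\infty)\big)
$$

is bounded. Each copy of $G$ permits two poles, so $\dim\mathcal F_{\ell,Q}\le d_0-1$. Indices add under multiplication, and the functions $\lambda$ and $Y$ belong to $\mathcal F_{0,1}$.

Define

$$
B(\zeta)=\prod_{j=1}^J\frac{\zeta+\overline{\zeta(p_j)}}{\zeta-\zeta(p_j)},
\qquad
r=(1-Y_0/Y)\,\big(B(\zeta)+B(-\zeta)\big).
$$

The last factor is even in $\zeta$, so $r$ is rational in $\lambda$. We have $|B(\zeta)|=e^{\Psi}$ and $|B(-\zeta)|\le1$. Hence $|r|\le2$ on $E$ and $r(\lambda_0)=0$. For the shifts in (11),

$$
|r(z)|\ge\kappa(e^\Lambda-1)\ge2/\delta .
$$

Put $r_z=r$ for these shifts, and $r_z=Y$ for the other $z\in Z_\theta$. In both cases, $|r_z(\lambda)/r_z(z)|\le\delta$ on $E\cup\{\lambda_0\}$. The quotient is read as zero if $z$ is a pole of $r_z$.

On input $(z,y)$, the solver returns $\varphi_z(H)y$, where

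$$
\varphi_z(\lambda)=\frac{1-r_z(\lambda)/r_z(z)}{z-\lambda}.
$$

Its residual is $r_z(H)y/r_z(z)$, so it is a $\delta$-solver. Every pole of $\varphi_z$ is a pole of $r_z$ of at least the same order. Since $\Psi(\bar\lambda)=\Psi(\lambda)$, the real and imaginary parts of $\varphi_z$ on the real axis belong to $\mathcal F_{1,1}$.

*Step 2: the vectors that an algorithm can reach.* Fix the internal randomness of the algorithm. Every answer is assembled from vectors $O'\Phi O^{\rm T}x$, where $x$ is real and $O,O'\in\{U,V\}$. For a product, $\Phi=\Sigma$ and $O\ne O'$. For a solve, $O=O'=V$ and $\Phi=\varphi(\Sigma^2)$ with $\varphi\in\mathcal F_{1,1}$.

We uncover such a vector in two moves: first $y=O^{\rm T}x$, and then $O'\Phi y$. In a round of solves, we make all first moves before any second move. At the end, we make first moves with $O=V$ for a basis of $\mathcal S$. There are at most $q=3Q$ first moves.

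Let $\mathcal Y_O$ be the subspace on which $O$ has been uncovered. A first move adds $y$ to $\mathcal Y_O$, and a second move adds $\Phi y$ to $\mathcal Y_{O'}$. Each move evaluates $U$, $V$ or a transpose at a vector determined by the history. By induction and the invariance of Haar measure, $U$ and $V$ remain independent given the history, and each is uniform among the orthogonal matrices with the uncovered restriction.

Consider a first move. If $x\notin O\mathcal Y_O$, the component of $y$ in $\mathcal Y_O^\perp$ has a uniformly distributed direction. Multiply this direction by an independent chi variable with $\dim\mathcal Y_O^\perp$ degrees of freedom, and add an independent standard Gaussian vector of $\mathcal Y_O$. The result is a standard Gaussian vector $g\in\mathbb R^n$, independent of the history, with

$$
y\in\mathcal Y_O+\operatorname{span}\{g\}.
$$

If $x\in O\mathcal Y_O$, a fresh Gaussian vector has the same property. We say that $g$ has type $O$, and add it to the history. After padding, we obtain independent standard Gaussian vectors $g_1,\dots,g_q$.

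Let $\mathcal K_O(k,j)$ consist of the sums $\sum_i\varphi_i(\Sigma^2)g_i$ in which $\varphi_i\in\mathcal F_{k,j}$ if $g_i$ has type $O$, and $\varphi_i\in\sqrt\lambda\,\mathcal F_{k,j}$ otherwise. The two inclusions $\mathcal Y_O\subset\mathcal K_O(k,j)$ hold initially with $k=j=0$, and first moves preserve them. The second move of a product raises $j$ by at most one. The second moves of an entire round raise each of $k$ and $j$ by at most one. Thus, with $\mathcal F=\mathcal F_{\ell,Q}$, every $x\in V^{\rm T}\mathcal S$ has the form

$$
x=\sum_{i=1}^q\varphi_i(\Sigma^2)g_i,
\qquad \varphi_i\in\mathcal F\cup\sqrt\lambda\,\mathcal F.\tag{13}
$$

*Step 3: the spectrum.* For $\varphi\in\mathcal F\cup\sqrt\lambda\,\mathcal F$, the function

$$
\log|\varphi|-\ell\,[\Psi+G(\cdot,-1)]-(Q+1)G(\cdot,\infty)
$$

is bounded above, and subharmonic outside $E$ and a finite set. The maximum principle gives $|\varphi(\lambda_0)|\le\Gamma\max_E|\varphi|$.

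By duality, on each of the two spaces $\mathcal F$ and $\sqrt\lambda\,\mathcal F$, evaluation at $\lambda_0$ is $\Gamma$ times a convex combination of signed evaluations on $E$. By Carathéodory's theorem, $d_0$ points suffice for each space. Join the two lists and apply the Cauchy–Schwarz inequality. We obtain $\lambda_1,\dots,\lambda_{2d_0}\in E$ and $\alpha_k\ge0$ with $\sum_k\alpha_k=2$ and

$$
\varphi(\lambda_0)^2\le\Gamma^2\sum_k\alpha_k\varphi(\lambda_k)^2
\qquad(\varphi\in\mathcal F\cup\sqrt\lambda\,\mathcal F).\tag{14}
$$

Let $\Sigma^2=\operatorname{diag}(\lambda_0,\lambda_1I_{n_1},\dots,\lambda_{2d_0}I_{n_{2d_0}})$, where

$$
\sum_kn_k=n-1,\qquad n_k\ge\max\{\alpha_kn/4,\ 16q,\ 32\log(40d_0)\}.
$$

The assumption on $n$ makes this possible. The choice does not depend on the algorithm.

*Step 4: the angle.* Split $[g_1,\dots,g_q]$ into its first row $N_0$ and blocks $N_k$ of $n_k$ rows. By [17, Theorem II.13],

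$$
\Pr\big[\sigma_{\min}(N_k)\le\sqrt{n_k}-\sqrt q-\tau\big]\le e^{-\tau^2/2}\qquad(\tau>0).
$$

Take $\tau=\sqrt{n_k}/4$. With probability at least $19/20$, all blocks then satisfy $\sigma_{\min}(N_k)^2\ge n_k/4$. By Markov's inequality, $\|N_0\|^2\le20q$ with probability at least $19/20$.

On these events, take any $x$ as in (13) and put $f=(\varphi_1,\dots,\varphi_q)^{\rm T}$. By (14),

$$
x_1^2\le20q\,\Gamma^2\sum_k\alpha_k\|f(\lambda_k)\|^2,
\qquad
\sum_{i>1}x_i^2\ge\frac n{16}\sum_k\alpha_k\|f(\lambda_k)\|^2 .
$$

Hence $\tan^2\angle(Ve_1,\mathcal S)\ge n/(960\,Q\,\Gamma^2)$. ∎

In the next two subsections, we choose poles that satisfy (11) and

$$
J\le C\Lambda^2\log(2Q),\qquad \Gamma\le e\,(c\,\delta^{\omega+\eta})^{-\ell}.\tag{15}
$$

This proves Theorem 2. Indeed, $31e<100$, and (15) together with $\ell\le Q$ gives $d_0(Q+\log d_0)\le C(Q\Lambda)^3$. From now on, constants may depend on $\theta,\eta,\sigma,\rho$, but not on $\delta,\ell,Q,W$.

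### 4.3 Choice of the poles for a general angle

By continuity of (2), we can choose $\theta'\in(0,\theta)$ and $\tau>1$ such that

$$
\tau^2\omega_{\theta'}(\sigma)<\omega+\eta .
$$

Put $\nu'=\pi/(2\theta')$ and $W=W_0+2\log Q$, where $W_0$ is a large constant. Let

$$
R=\{t:|\operatorname{Re}t|<W+1,\ |\operatorname{Im}t|<\theta'\}.
$$

Let $u$ be the continuous function on the sphere that is $0$ on $E$, is $1$ outside $\exp(R)$, and is harmonic on $\exp(R)\setminus E$.

*The value of $u$ at $\lambda_0$.* Consider the rectangle $|\operatorname{Re}t|<W$, $|\operatorname{Im}t|<\theta'$, slit along the real points with $|t|\ge\rho$. On this domain,

$$
u(e^t)\le\frac2\pi\operatorname{Re}\arccos\frac{\cosh\nu't}{\cosh\nu'\rho}
+\frac{\sqrt2\,\operatorname{Re}\cosh(\nu't/2)}{\cosh(\nu'W/2)} .
$$

This follows from the maximum principle. Both terms on the right are nonnegative and harmonic. The first equals $1$ on the horizontal sides, the second is at least $1$ on the vertical sides, and $u=0$ on the slits. For large $W_0$, we obtain

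$$
\tau^2u(\lambda_0)\le\omega+\eta.\tag{16}
$$

*Representation of $u$.* Since $u(\lambda)=u(1/\lambda)$, we can regard $u$ as a function of $Y$. Off $[1,Y_W]$ it is superharmonic, because at each point it is either harmonic or equal to its maximum. It vanishes on $[1,Y_W]$, so its greatest harmonic minorant is zero. By the Riesz decomposition theorem [18, Section 4.4], it is the Green potential of a finite positive measure on $Y(\exp\partial R)$. Lifting this measure and using conjugate symmetry, we have

$$
u(z)=\int\big[G(z,e^t)+G(z,e^{\bar t})\big]\,{\rm d}\mu(t),\tag{17}
$$

where $\mu$ is a positive measure on the closed upper half of $\partial R$.

*Discretization.* Put $r_0=\min\{1,\theta',\theta-\theta'\}$. For $z\in Z_\theta\cup\{\lambda_0\}$, the integrand of (17) is positive and harmonic in $t$ on every open disc of radius $r_0$ centred on $\partial R$.

Fix $0<\epsilon\le r_0/3$ with $(r_0+\epsilon)/(r_0-\epsilon)\le\tau$. Divide the upper half of $\partial R$ into disjoint arcs $I_k$ of length between $\epsilon/2$ and $\epsilon$, and pick $t_k\in I_k$. By Harnack's inequality, the integrand on $I_k$ is within a factor $\tau$ of its value at $t_k$.

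As poles, take $\lceil\tau\Lambda\mu(I_k)\rceil$ copies of each of $e^{t_k}$ and $e^{\bar t_k}$. Then $\Psi\ge\Lambda u=\Lambda$ on $Z_\theta$, which gives (11). Also,

$$
\Psi(\lambda_0)\le\tau^2\Lambda\,u(\lambda_0)+2\sum_kG(\lambda_0,e^{t_k}).\tag{18}
$$

The last sum is bounded independently of $W$. To see this, note that $|Y(e^t)|\le eY_W$ on $\partial R$, and so

$$
\left|\frac{\zeta(\lambda_0)}{\zeta(e^t)}\right|^2
\le\frac{|Y_W-Y(e^t)|}{Y_W\,|1-Y(e^t)|}
\le\frac{4}{|1-Y(e^t)|}.
$$

By (9), $G(\lambda_0,e^t)\le Ce^{-|\operatorname{Re}t|/2}$ once $|\operatorname{Re}t|$ exceeds a constant. The remaining points lie in a fixed compact part of the horizontal sides. There $G(\lambda_0,e^t)$ is uniformly bounded, since it decreases with $W$. Summing over the arcs gives a constant.

By the same monotonicity, $G(\lambda_0,-1)\le C$. By (10), $(Q+1)G(\lambda_0,\infty)\le1$ for large $W_0$. Hence (12), (16) and (18) give

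$$
\log\Gamma\le\ell\,[(\omega+\eta)\Lambda+C]+1,
$$

which is the second part of (15).

*The number of poles.* On $|t-t_k|<r_0$, the minimum principle gives $G(e^{t_k},e^t)\ge\log(r_0/|t-t_k|)$. This is at least $1$ on $I_k$. Taking $z=e^{t_k}$ in (17) shows that $\mu(I_k)\le1$. There are at most $CW$ arcs, so $J\le CW\Lambda$. This completes (15) and proves the first assertion of Theorem 2. ∎

### 4.4 Choice of the poles for negative shifts

Let $\theta=\pi$ and $\phi=\pi\omega/2$. Then $Y_0=\cos^2\phi$ and $Y\le0$ on $Z_\pi$. Thus $\kappa=1$ and $\Lambda=\log(3/\delta)$. Put

$$
h=\frac{\pi^2}{2\log(9/\delta)},\qquad \xi_j=(j-\tfrac12)h,\qquad W=W_0+6\log(Q\Lambda).
$$

For $j\ge1$, choose $p_j<0$ with $Y(p_j)=-\sinh^2\xi_j$. Let $G_\infty\le G$ be the limit of $G$ as $W\to\infty$. It is given by (9) with $\zeta=\sqrt{1-Y}$.

*The potential at the shifts.* Let $k(x)=\log\coth(|x|/2)$. On $(0,\infty)$ this function is convex and decreasing, $k'(x)=-1/\sinh x$, and its integral is $\pi^2/4$. If $Y(z)=-\sinh^2\xi$ with $\xi\ge0$, then

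$$
G_\infty(z,p_j)=k(\xi-\xi_j)+k(\xi+\xi_j).
$$

The points $\pm\xi_j$ form a lattice of spacing $h$. Pair the $i$th lattice point to the left of $\xi$ with the $i$th to its right. Convexity, applied first to these pairs and then to the trapezoidal rule, gives

$$
\sum_{j\ge1}G_\infty(z,p_j)\ge2\sum_{i\ge1}k(\xi_i)
\ge k(h/2)+\frac2h\int_{h/2}^\infty k(x)\,{\rm d}x
\ge\frac{\pi^2}{2h}-1 .
$$

The last step uses $\int_0^{h/2}k\le\frac h2(k(h/2)+1)$, which follows by integration by parts. The right side exceeds $\Lambda$ by $\log3-1>0$.

The shifts in (11) have $\xi\le\xi_*:=\operatorname{arsinh}\sqrt{Y_W/\delta}\le C(W+\Lambda)$. If $\xi_J>\xi_*$, the terms with $j>J$ sum to at most

$$
\frac2h\int_{\xi_J-\xi_*}^\infty k(x)\,{\rm d}x\le C\Lambda e^{-(\xi_J-\xi_*)} .
$$

Hence (11) holds for some $J\le C\Lambda(W+\Lambda)$. This gives the first part of (15).

*The potential at $\lambda_0$.* We have $G_\infty(\lambda_0,p_j)=\gamma(\xi_j)$ and $G_\infty(\lambda_0,-1)=\gamma(0)$, where

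$$
\gamma(\xi)=\log\frac{\cosh\xi+\sin\phi}{\cosh\xi-\sin\phi}.
$$

Its derivative in $\phi$ is $\operatorname{sech}(\xi+{\rm i}\phi)+\operatorname{sech}(\xi-{\rm i}\phi)$. Transforming this derivative and integrating in $\phi$ from zero gives

$$
\int_{\mathbb R}\gamma(\xi)e^{-{\rm i}x\xi}\,{\rm d}\xi=\frac{2\pi\sinh(x\phi)}{x\cosh(\pi x/2)} .
$$

By Poisson summation,

$$
\sum_{j\ge1}\gamma(\xi_j)=\frac{\pi\phi}{h}+\sum_{i\ge1}(-1)^i\frac{\sinh(2\pi\phi\, i/h)}{i\cosh(\pi^2i/h)}
\le\frac{\pi\phi}h=\omega\log\frac9\delta.\tag{19}
$$

For the inequality, the terms of the alternating series have magnitude

$$
\frac{\tanh(i\alpha)}{i}\cdot\frac{\cosh(i\alpha)}{\cosh(i\beta)},
\qquad \alpha=\frac{2\pi\phi}h<\beta=\frac{\pi^2}h,
$$

and both factors decrease with the integer $i$.

It remains to pass from $G_\infty$ to $G$. For $p<0$, formula (9) gives

$$
\cosh^2\frac{G(\lambda_0,p)}2=\frac{1-Y(p)}{Y_0-Y(p)}\cdot\frac{Y_W-Y_0}{Y_W-1}
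=\cosh^2\frac{G_\infty(\lambda_0,p)}2\,\cosh^2\frac{G(\lambda_0,\infty)}2 .
$$

Thus $G(\lambda_0,p)\le G_\infty(\lambda_0,p)+G(\lambda_0,\infty)$. By (10), (12) and (19),

$$
\log\Gamma\le\ell\Big[\omega\log\frac9\delta+\log\frac{1+\sin\phi}{1-\sin\phi}\Big]+CQ\Lambda(W+\Lambda)e^{-W/2}.
$$

The last term is at most $1$ for large $W_0$. This gives (15) with $\eta=0$ and the stated $c$, and completes the proof of Theorem 2. ∎

## 5 The exponent for two model problems

We evaluate (2) for the model problems of [1, Section 4.2], where $LM=80$. The first has equally spaced singular values, of which 80 lie in $(0.6,1.4)$. The second has logarithmically spaced singular values, of which 79 lie in $(10^{-4},1)$. The table gives the minimum of $\omega_\theta$ over the target interval. These are values of the formula, not measured errors.

| Problem | Target interval | $(a,b)$ | $\theta=\pi/4$ | $\theta=\pi/2$ | $\theta=\pi$ |
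|---|---|---|---|---|---|
| 1 | $[0.8,\,1.2]$ | $(0.6,\,1.4)$ | 0.60 | 0.37 | 0.20 |
| 2 | $[10^{-3},\,10^{-1}]$ | $(10^{-4},\,1)$ | 0.9999 | 0.994 | 0.936 |

For the second problem, which motivated the transformation in [1], real definite systems asymptotically retain more than 93% of the solver's digits. For the intervals of the first problem, they retain about 20%. By Theorem 2, no algorithm with negative shifts guarantees a larger fraction for all large matrices with those intervals.

## 6 Conclusions

The exponential transformation allows all shifts of the complex moment-based SVD method to be moved outside any sector, and even onto the negative axis. With $\ell$ rounds of solves of tolerance $\delta$, the subspace error is $O(\delta^{\ell\omega})$ under the rank condition, with $\omega$ given by (2). For matrices that are large compared with the number of calls, no transformation, number of moments or adaptive strategy improves this worst-case exponent.

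Both theorems treat operations other than the solves as exact. The weights (4) grow like $\delta^{-\ell}$, so an implementation must form residuals and sums with corresponding precision. We have not optimized the number of quadrature points. It also remains open whether $\eta$ can be removed from Theorem 2 when $\theta<\pi$.
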